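\documentclass[oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathcal B}
\newcommand{\OO}{\mathcal O}
\newcommand{\mm}{\mathfrak m}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fn}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vcdim}{VC-dim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\begin{document}

\title[VC-Dimension of Small Balls on Generic Manifolds]{The VC-Dimension of Small Balls on Generic Manifolds is Linear in the Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{VC-dimension, distance ball, generic Riemannian metric, data manifold, multiplicity, active learning}

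\begin{abstract}
We prove that for an open and dense set of smooth Riemannian metrics on a closed $d$-dimensional manifold, the balls of sufficiently small radius have VC-dimension less than $31(d+1)$. The same bound holds for small Euclidean balls centered on a generic $d$-dimensional sub-manifold of $\R^D$, whatever the value of $D$. The order of growth is optimal, but the parameter count $d+1$ is not the answer: generic metrics have VC-dimension at least $11d/10-O(1)$ at every scale, and for $d\geq3$ the value $d+1$ occurs only in constant curvature. Genericity cannot be replaced by bounds on the curvature and its derivatives. As an application, we obtain guarantees for coverage-based active learning in terms of the intrinsic dimension, with no assumption on the data distribution.
\end{abstract}

\maketitle

\section{Introduction}

A learner who sees only a sample has to trust that the sample is typical. If nothing is known about the distribution of the data, the number of examples needed to justify this trust is proportional to the Vapnik-Chervonenkis (VC) dimension of the hypothesis class \cite{ssbd}. Geometric machine learning starts from the premise that data lies on a manifold of moderate dimension $d$, and one would like $d$ to be the quantity which controls the sample size.

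The first test of this hope is the class of metric balls. Its VC-dimension is $d+1$ in Euclidean space \cite{dudley}. Do, Bhusal, Miller, Merkurjev and Wojtowytsch \cite{source} found the same value for small balls in spaces of constant curvature. Beyond constant curvature, their results on manifolds are negative. For $d\geq 3$, a conformal change of any metric makes the VC-dimension of unit balls arbitrarily large, and on an almost flat graph in $\R^D$, ambient balls can shatter sets whose size grows with $D$. They leave open whether curvature bounds restore control at some length scale, and whether it helps to center the ambient balls on the data manifold \cite[Sections 3.5 and 3.6]{source}. Their guarantees in terms of $d$ on general manifolds, like the earlier ones in \cite{nn}, therefore require assumptions on the distribution.

In this article, we show that such assumptions are unnecessary for small balls on almost every manifold. Our results are as follows.

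\begin{enumerate}
\item For an open and dense set of smooth metrics on a closed $d$-manifold, small balls have VC-dimension less than $31(d+1)$.
\item The same is true of small ambient balls centered on the manifold, for an open and dense set of embeddings into any $\R^D$.
\item For an open and dense set of metrics, arbitrarily small balls shatter $11d/10-O(1)$ points. If $d\geq3$, they shatter $d+2$ points unless the curvature is constant.
\item Without genericity, both questions of \cite{source} have a negative answer for $d\geq 3$. In particular, small balls may have infinite VC-dimension for metrics which are arbitrarily $C^\infty$-close to a flat one.
\end{enumerate}

The first two are the main results. We know of no earlier bound in terms of $d$ alone, at any rate of growth, for an open set of smooth metrics in dimension $d\geq3$. For real analytic metrics, small balls have finite VC-dimension by o-minimality \cite{laskowski}; see \cite{imjeon} for a recent statistical use of analyticity. Generic smooth functions also generate o-minimal structures \cite{grigoriev,legal}. These arguments are qualitative. Moreover, a Riemannian distance is far from being a generic function of two points. It solves the eikonal equation, and at small scales it approaches the Euclidean distance, which is so degenerate that arbitrarily small perturbations have infinite VC-dimension.

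Our proof builds on three existing ideas. We count sign patterns by counting critical points, following \cite{warren,gj,km}. We treat colliding data points by Kergin interpolation, as \cite{al,gs} do for zeros of random fields. Finally, we use the principle that germs of high multiplicity have high codimension \cite{tougeron}. For square systems it was quantified by Gabrielov and Khovanskii \cite{gk} and by Pukhlikov \cite{pukhlikov}, who bounds the multiplicity by $\exp(O(\sqrt m))$ for $m$ equations in codimension at most $m$. The main new ingredients are a bound of comparable strength for constrained critical points, and a transversality argument for the squared distance on the diagonal.

The results on VC-dimension are stated in Section \ref{sec vc} and applied to generalization in Section \ref{sec applications}. The upper bounds are proved in Appendices \ref{app counting}--\ref{app generic}. Appendices \ref{app lower} and \ref{app exceptional} contain the lower bounds and counterexamples, and do not depend on the preceding ones.

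\subsection{Concepts and Conventions}

Manifolds are smooth, connected and without boundary. Spaces of metrics and embeddings carry the $C^\infty$-topology. We use the dimension theory of semialgebraic sets as in \cite{bcr}: closures and images do not increase dimension, and the dimension of a family is at most that of its base plus that of its largest fiber. The curvature tensor $R$ is normalized so that $R(x,p,p,x)$ is the sectional curvature for orthonormal $x,p$.

\section{VC-dimension of Small Metric Balls}\label{sec vc}

\subsection{Setting and Notation}

A family of sets \emph{shatters} a finite set $S$ if it cuts out every subset of $S$. Its VC-dimension is the supremum of the sizes of shattered sets. For a Riemannian manifold $(M,g)$, let $\B^g_r$ be the family of closed balls of radius $r$, and let $\B^g_{(0,r)}=\bigcup_{0<s<r}\B^g_s$. For an embedding $\phi:M\to\R^D$, the ambient balls centered on the manifold form the family
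\[
\B^\phi_{(0,r)}=\Big\{\{p\in M: |\phi(p)-\phi(x)|\leq s\}\ :\ x\in M,\ 0<s<r\Big\}.
\]
When the radius varies in an open interval, open and closed balls shatter the same finite sets.

\subsection{Generic Riemannian manifolds}

\begin{theorem}\label{thm intrinsic}
Let $M$ be a closed manifold of dimension $d$. There is an open and dense set $\mathcal G$ of smooth Riemannian metrics on $M$ such that for every $g\in\mathcal G$ there exists $r_0>0$ with
\[
\vcdim\big(\B^g_{(0,r_0)}\big)<31(d+1).
\]
One radius $r_0$ serves all metrics in a neighborhood of $g$. Furthermore, there is a finite-dimensional space $H$ of symmetric tensor fields such that, for \emph{every} metric $g$, Lebesgue almost all metrics in $g+H$ belong to $\mathcal G$.
\end{theorem}

The bound involves neither the curvature nor the volume or topology of $M$. The radius does depend on $g$, and it has to: the shattered sets of \cite[Theorem 3.13]{source} survive small perturbations of the metric, so no dense set of metrics obeys a uniform bound at a scale fixed in advance.

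\subsection{Generic sub-manifolds of Euclidean spaces}

\begin{theorem}\label{thm ambient}
Let $M$ be a closed manifold of dimension $d$ and let $D>d$. There is an open and dense set $\mathcal E$ in the space of smooth embeddings $M\to\R^D$ such that for every $\phi\in\mathcal E$ there exists $r_0>0$ with
\[
\vcdim\big(\B^\phi_{(0,r_0)}\big)<31(d+1).
\]
One radius $r_0$ serves all embeddings in a neighborhood of $\phi$.
\end{theorem}

The two proofs follow the same plan. If $31(d+1)$ points are shattered, then some subset of at most $d+1$ of them is responsible for more than $5^{10d}$ critical points of the radius. As the scale tends to zero, these critical points merge into a single one of multiplicity greater than $5^{10d}$. We show that this degeneracy imposes at least $(d+1)^2$ conditions on the jet of the geometry. The ways in which $d+1$ points can collide provide at most $d(d+1)$ parameters, and the place of the collision provides $d$ more. This is one too few for the degeneracy to occur generically.

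\subsection{Lower bounds}

In both settings the VC-dimension is at least $d+1$ at every scale. Indeed, the rescaled distances converge to the Euclidean one, whose balls shatter $d+1$ points with a positive margin. The linear growth in Theorems \ref{thm intrinsic} and \ref{thm ambient} is therefore optimal. One might expect the Euclidean value itself to be attained in the limit of small radius, but this is false.

\begin{theorem}\label{thm lower}
Let $M$ be a closed manifold of dimension $d\geq3$.
\begin{enumerate}
\item If $g$ does not have constant sectional curvature, then $\vcdim(\B^g_{(0,r)})\geq d+2$ for all $r>0$.
\item For an open and dense set of metrics $g$ and all $r>0$,
\[
\vcdim\big(\B^g_{(0,r)}\big)\geq d+\left\lfloor\frac{d-2}{10}\right\rfloor .
\]
\end{enumerate}
\end{theorem}

The first claim is the converse of \cite[Theorem 3.8]{source}, which gives the value $d+1$ for small balls in constant curvature. The proof places data close to a sphere of lower dimension, where curvature decides which points belong to a ball. Boissonnat, Dyer, Ghosh and Martynchuk \cite{bdgm} used a configuration of this kind to find small simplices with two circumcenters.

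\subsection{Exceptional geometries}

\begin{theorem}\label{thm exceptional}
Let $d\geq3$ and let $g_0$ be the flat metric on $\R^d/\mathbb Z^d$.
\begin{enumerate}
\item Every neighborhood of $g_0$ contains a conformal metric $g$ with $\vcdim(\B^g_{(0,r)})=\infty$ for all $r>0$. If $d\geq4$ and $r\in(0,1/2)$ is given, it also contains one with $\vcdim(\B^g_r)=\infty$.
\item For every $D>d$ there are arbitrarily $C^\infty$-small functions $f:\R^d\to\R^{D-d}$, supported in the unit ball, with the following property. For all $r>0$, the Euclidean balls of radius less than $r$ centered on the graph of $f$ shatter $D-d$ points of the graph.
\end{enumerate}
\end{theorem}

Thus a curvature tensor which is small together with all of its derivatives does not even make the VC-dimension finite. The construction is a smooth relative of those in \cite{nt} and \cite[Theorem 3.13]{source}.

\section{Generalization and Applications}\label{sec applications}

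\subsection{Coverage estimation and active learning}

\begin{corollary}\label{cor coverage}
Let $\B$ be one of the families of small balls in Theorem \ref{thm intrinsic} or \ref{thm ambient}. Let $\mu$ be \emph{any} Borel probability measure on $M$ and $\hat\mu_n$ the empirical measure of $n$ independent samples from $\mu$. Then, with a universal constant $C$,
\[
\mathbb E\sup_{B_1,\dots,B_k\in\B}\Big|(\mu-\hat\mu_n)(B_1\cup\dots\cup B_k)\Big|\leq C\sqrt{\frac{dk\log(3k)}n}.
\]
\end{corollary}

\begin{proof}
Taking $k$-fold unions multiplies the VC-dimension by at most $2k\log_2(3k)$ \cite[Lemma 3.2.3]{behw}. The expected uniform deviation over a class of VC-dimension $v$ is $O(\sqrt{v/n})$ \cite[Section 8.3]{vershynin}. There is no issue of measurability, since all balls in $\B$ are pointwise limits from a countable subfamily.
\end{proof}

The estimate applies to centers chosen after seeing the sample, and hence to the coverage achieved by ProbCover \cite{probcover} with radius below $r_0$. The covering bounds of \cite[Corollary 4.3 and Theorem 4.6]{source} need no genericity, but they require $\mu$ to have a bounded density. Corollary \ref{cor coverage} also covers data which concentrates on curves, fractals or atoms.

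\subsection{Density-dependent metrics}

Fermat metrics have the form $u^2g$, where $u$ is a power of the data density.

\begin{corollary}
For a residual set of metrics $g$ on a closed manifold, the smooth positive functions $u$ with $u^2g\in\mathcal G$ form an open and dense set.
\end{corollary}

\begin{proof}
Openness holds for every $g$. If $(u_i)$ is a dense sequence of positive functions, density holds for all $g$ in the residual set $\bigcap_iu_i^{-2}\mathcal G$.
\end{proof}

We do not know whether small balls obey a bound in terms of $d$ for a generic factor in \emph{every} conformal class, or whether the family of balls of all radii generically has finite VC-dimension. Our argument gives no estimate for $r_0$, and we have not tried to optimize the constants $11/10$ and $31$.

\appendix

\section{Upper Bounds: Colliding Points and Critical Balls}\label{app counting}

In Appendices \ref{app counting}--\ref{app generic} we fix
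\[
\nu=5^{10d},\qquad N=(d+1)(2d+3)=\binom{2d+3}2 .
\]
Let $\OO$ be the ring of real formal power series in $d$ variables and $\mm$ its maximal ideal. A smooth function near $0\in\R^d$ defines an element of $\OO$ through its Taylor series. The \emph{colength} of an ideal is its codimension as a vector space. For finite sets, $P_j\to0$ means that all of their points tend to $0$.

\subsection{Limits of point evaluations}

For a set $P\subset\R^d$ of $l$ points, let $\Lambda_P$ be the span of the evaluation functionals $\delta_p$, $p\in P$. These remain independent on the space $\mathcal P$ of polynomials of degree at most $l-1$. We may therefore regard $\Lambda_P$ as a point in the compact Grassmannian of $l$-planes in $\mathcal P^*$.

Let $\mathcal L_l$ be the set of all limits of sequences $\Lambda_{P_j}$ with $P_j\to0$. It is semialgebraic and lies in the closure of the image of the map $P\mapsto\Lambda_P$, so
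\begin{equation}\label{eq dim L}
\dim\mathcal L_l\leq dl.
\end{equation}
The elements of a space $\Lambda\in\mathcal L_l$ act on smooth functions and on $\OO$ through the Taylor polynomial of degree $l-1$. We write $\fa_\Lambda\subset\OO$ for their common kernel and set $\Lambda^0=\{\lambda\in\Lambda:\lambda(1)=0\}$. The space $\Lambda_P^0$ is defined in the same way.

\begin{lemma}\label{lem limits}
Assume that $P_j\to0$, $\Lambda_{P_j}\to\Lambda\in\mathcal L_l$, and $f_j\to f$ in $C^\infty$ near $0$.
\begin{enumerate}
\item If $\lambda_j\in\Lambda_{P_j}$ converges to $\lambda\in\Lambda$, then $\lambda_j(f_j)\to\lambda(f)$. If $f_j\to f$ smoothly also in additional variables, then $\lambda_j(f_j)\to\lambda(f)$ smoothly in those variables.
\item If $f_j$ vanishes on $P_j$ for all $j$, then $f\in\fa_\Lambda$.
\item $\fa_\Lambda$ is an ideal of colength $l$, and $\mm^l\subseteq\fa_\Lambda\subseteq\mm$.
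\end{enumerate}
\end{lemma}

\begin{proof}
The Kergin interpolant of $f$ at $P=\{p_0,\dots,p_{l-1}\}$ is
\[
\Pi_Pf(x)=\sum_{a=0}^{l-1}\int_{\Delta_a}\nabla^af(s_0p_0+\dots+s_ap_a)[x-p_0,\dots,x-p_{a-1}]\,ds,
\]
where $\Delta_a$ is the standard $a$-simplex with total mass $1/a!$. It belongs to $\mathcal P$ and agrees with $f$ on $P$ \cite{mimi}. By the formula, $\Pi_{P_j}f_j$ converges to the Taylor polynomial of $f$, smoothly in any additional variables. Since $\lambda_j(f_j)=\lambda_j(\Pi_{P_j}f_j)$, this proves (1), and (2) follows.

In (3), the colength and the first inclusion hold by definition. The second inclusion holds because $\delta_0\in\Lambda$. It remains to show that $wf\in\fa_\Lambda$ for polynomials $w$ and $f\in\fa_\Lambda$. Fix an inner product on $\mathcal P$ and convergent orthonormal bases $(\lambda_{j,i})_i$ of $\Lambda_{P_j}$. By (1), $\lambda_{j,i}(f)\to0$. Hence there are $q_j\in\mathcal P$ with $q_j\to0$ and $\lambda_{j,i}(q_j)=\lambda_{j,i}(f)$ for all $i$. Then $w(f-q_j)$ vanishes on $P_j$, and (2) applies.
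\end{proof}

\subsection{Counting critical balls}

In the next lemma, $\sigma_j(x,p)$ stands for the squared distance from a center $x$ to a data point $p$.

\begin{lemma}\label{lem counting}
Let $U\subset\R^d$ be a closed ball around $0$, and let $\sigma_j$ be smooth functions on $U\times U$ with $\sigma_j(x,p)\geq c|x-p|^2$ for a fixed $c>0$. Let $S_j\to0$ be sets of $n=31(d+1)$ points and let $0<t_j\to0$. Assume that every non-empty subset of $S_j$ has the form $\{p\in S_j:\sigma_j(x,p)\leq t\}$ with $x\in U$ and $t<t_j$.

Then there are $k\in\{0,\dots,d\}$ and, along a subsequence, sets $P_j\subseteq S_j$ of $k+1$ points and sets $X_j\to0$ of $\nu+1$ points such that
\begin{enumerate}
\item for $p,p'\in P_j$, the function $\sigma_j(\cdot,p)-\sigma_j(\cdot,p')$ is constant on $X_j$;
\item for $x\in X_j$, the vectors $\nabla_x\sigma_j(x,p)$, $p\in P_j$, are linearly dependent but affinely independent.
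\end{enumerate}
\end{lemma}

\begin{proof}
Fix a large $j$ and put $f_p(x,t)=\sigma_j(x,p)+\eps_p-t$ for $p\in S_j$, with small $\eps_p>0$. Increasing the given values of $t$ slightly, we find for each non-empty $I\subseteq S_j$ a point with $t<t_j$ in
\[
C_I=\{(x,t)\in U\times\R:\ f_p\leq0\text{ for }p\in I,\ \ f_p\geq0\text{ for }p\notin I\},
\]
provided that the $\eps_p$ are small enough. By Sard's theorem, we can choose them so that at every point, the functions $f_p$ which vanish there have linearly independent differentials $(\nabla_x\sigma_j(x,p),-1)$.

On $C_I$ we have $t\geq c|x-p|^2$ for $p\in I$. Thus $t$ attains its minimum on $C_I$ at a point $(x_I,t_I)$, and $x_I\to0$ uniformly in $I$ as $j\to\infty$. In particular, $x_I$ is interior to $U$. Let $P_I=\{p:f_p(x_I,t_I)=0\}$. This set is non-empty by minimality. By the independence of the differentials, it has at most $d+1$ elements and the gradients $\nabla_x\sigma_j(x_I,p)$, $p\in P_I$, are affinely independent. The Lagrange condition $dt=\sum_{p\in P_I}\beta_p\,df_p$ gives
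\[
\sum_{p\in P_I}\beta_p=-1,\qquad\sum_{p\in P_I}\beta_p\nabla_x\sigma_j(x_I,p)=0,
\]
so the gradients are linearly dependent. Also $\sigma_j(x_I,p)-\sigma_j(x_I,p')=\eps_{p'}-\eps_p$ for $p,p'\in P_I$.

The pair $(P_I,x_I)$ determines $t_I$, and with it the set $I\setminus P_I$. Each pair therefore arises from at most $2^{d+1}$ sets $I$. If no set $P$ were paired with more than $\nu$ points $x$, we would get
\[
2^n-1\leq\nu\,2^{d+1}\sum_{l\leq d+1}\binom nl\leq\nu\left(\frac{2en}{d+1}\right)^{d+1}=5^{-10}\big(62e\cdot5^{10}\big)^{d+1}\leq5^{-10}\,2^n,
\]
because $62e\cdot5^{10}<1.7\cdot10^9<2^{31}$. This is absurd, so some set $P_j$ is paired with $\nu+1$ points, which form $X_j$. Finally, pass to a subsequence on which $|P_j|$ is constant.
\end{proof}

\section{Upper Bounds: Critical Points of High Multiplicity}\label{app multiplicity}

Let $0\leq k\leq d$. For $F=(F_0,\dots,F_k)\in\OO^{k+1}$, write $F'=(F_1,\dots,F_k)$. Let $I(F)$ be the ideal generated by $F_1,\dots,F_k$ and the minors of order $k+1$ of the Jacobian $\nabla F$; there are no such minors if $k=d$. This ideal describes the critical points of $F_0$ on $\{F'=0\}$, and it does not change under invertible linear transformations of $F'$. Define
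\[
J_k=(\OO/\mm^{\nu+2})^{k+1},\qquad Z_k=\big\{F\in J_k:\ I(F)+\mm^{\nu+1}\text{ has colength}>\nu\big\}.
\]
The condition bounds the rank of a matrix whose entries are polynomials in $F$. Hence $Z_k$ is an algebraic set. It is invariant under multiplication by non-zero scalars.

\begin{proposition}\label{prop codim}
The set $Z_k$ has codimension at least $N$ in $J_k$.
\end{proposition}

We will test $Z_k$ against a linear space of functions of bounded degree, for which B\'ezout's theorem gives multiplicities $2^{O(d)}$. Polynomials on $\C^d$ will not do, since a whole line of critical points costs only $O(d)$ conditions. We therefore replace $\C^d$ by a variety on which every curve is expensive.

\subsection{A variety without small curves}

By quadrics, quartics and quintics we mean polynomials on $\C^{5d}$ of degree at most $2$, $4$ and $5$. For $X\subseteq\C^{5d}$, let $h_l(X)$ be the dimension of the space of restrictions to $X$ of polynomials of degree at most $l$. A tuple of points is \emph{$l$-free} if these polynomials take arbitrary values on it.

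\begin{lemma}\label{lem variety}
There are quartics $q_1,\dots,q_{4d}$ whose common zero set $Y\subset\C^{5d}$ is non-empty, whose differentials are independent along $Y$, and such that $h_2(\Gamma)\geq N$ for every irreducible algebraic curve $\Gamma\subseteq Y$.
\end{lemma}

\begin{proof}
A generic system of quartics has the first two properties by Bertini's theorem. We show that it also has the third. Suppose that $\Gamma\subseteq Y$ and $h:=h_2(\Gamma)<N$. Some coordinate is non-constant on $\Gamma$, so $h\geq3$. At a smooth point of $\Gamma$, the restricted quadrics have $h$ distinct orders of vanishing. Their products have at least $2h-1$ distinct orders, so $h_4(\Gamma)\geq2h-1$. We can thus choose a $2$-free tuple $y_1,\dots,y_h$ on $\Gamma$ and extend it to a $4$-free tuple $y_1,\dots,y_{2h-1}$ on $\Gamma$.

Let $X$ be the common zero set of all quadrics which vanish at $y_1,\dots,y_h$. Since $h_2(\Gamma)=h$, it contains $\Gamma$ and hence the remaining $h-1$ points. For any choice of $y_1,\dots,y_h$ we have $h_2(X)\leq h<\binom{2d+3}2$. On an irreducible variety of dimension $s$, some $s$ coordinates are algebraically independent, which gives $h_2\geq\binom{s+2}2$. Therefore $\dim X\leq2d$.

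Consider now all $4$-free tuples of length $2h-1$ whose last $h-1$ points lie in the set $X$ defined by the first $h$. They form a constructible set of dimension at most $5dh+2d(h-1)$. Vanishing on one such tuple imposes $4d(2h-1)$ independent linear conditions on $(q_1,\dots,q_{4d})$, and
\[
4d(2h-1)-5dh-2d(h-1)=d(h-2)>0.
\]
So a generic system vanishes on no such tuple, for any of the finitely many values $3\leq h<N$.
\end{proof}

\subsection{The codimension estimate}

\begin{proof}[Proof of Proposition \ref{prop codim}]
The real points of a complex variety have real dimension at most its complex dimension, so we may work with the complex versions of $J_k$ and $Z_k$. Let $Y$ be the smooth $d$-dimensional variety of Lemma \ref{lem variety} and $W$ the space of $(k+1)$-tuples $f=(f_0,\dots,f_k)$ of quintics. Set
\[
C(f)=\{y\in Y:\ f_1(y)=\dots=f_k(y)=0,\ \ df_0,\dots,df_k\text{ are dependent on }T_yY\}.
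\]
In local coordinates on $Y$, the condition $y\in C(f)$ says that the $1$-jet of $f|_Y$ at $y$ lies in a fixed variety $\mathcal D$. This variety is the product of a linear space of codimension $k$ with the variety of $(k+1)\times d$ matrices of rank at most $k$. Thus $\mathcal D$ has codimension $k+(d-k)=d$. With the scheme structure given by the minors, it is reduced and Cohen-Macaulay \cite[Section 2]{bv}.

{\bf Step 1. Infinite critical sets.} Let $W_\infty$ be the constructible set of all $f$ for which $C(f)$ is infinite. We claim that it has codimension at least $N$.

Given a $2$-free tuple $y_1,\dots,y_N$ on $Y$, choose quadrics $w_a$ with $w_a(y_b)=\delta_{ab}$. The quintics $w_a^2\ell$, with $\ell$ affine, have an arbitrary $1$-jet at $y_a$ and vanishing $1$-jets at the other points. Hence the condition $y_1,\dots,y_N\in C(f)$ has codimension $Nd$ in $W$. As the tuple has $Nd$ degrees of freedom, the set
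\[
\{(f,y_1,\dots,y_N):\ y_1,\dots,y_N\in C(f)\text{ is a $2$-free tuple}\}
\]
has dimension at most $\dim W$. If $f\in W_\infty$, then $C(f)$ contains an irreducible curve $\Gamma$. By Lemma \ref{lem variety}, the $2$-free tuples form a non-empty open subset of $\Gamma^N$. The fiber over $f$ thus has dimension at least $N$, and the claim follows.

{\bf Step 2. Generic critical sets.} For generic $f$, the set $C(f)$ is finite by Step 1, and $f_1,\dots,f_k$ have independent differentials on $Y$ at their common zeros. The points of $C(f)$ then correspond bijectively to the solutions $(y,\alpha,\beta)\in\C^{5d}\times\C^{4d}\times\C^k$ of
\[
q_a(y)=0\ \ (a\leq4d),\qquad f_i(y)=0\ \ (1\leq i\leq k),\qquad\nabla f_0(y)=\sum_a\alpha_a\nabla q_a(y)+\sum_{i=1}^k\beta_i\nabla f_i(y).
\]
This is a square system of at most $10d$ equations of degree at most $5$. By B\'ezout's theorem, $|C(f)|\leq5^{10d}=\nu$.

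{\bf Step 3. Multiplicities.} Fix $y_0\in Y$ and holomorphic coordinates centered at $y_0$. Taylor expansion defines a linear map $T:W\to J_k$. We claim that $T^{-1}(Z_k)\subseteq W_\infty$.

Let $f\notin W_\infty$ and let $m$ be the colength of $I(f|_Y)$ at $y_0$. If $y_0\notin C(f)$, then $m=0$. Otherwise, consider the preimage $\mathcal C\subset W\times Y$ of $\mathcal D$ under the $1$-jet map, near $(f,y_0)$. This map is a submersion, so $\mathcal C$ is reduced and Cohen-Macaulay of pure dimension $\dim W$. Since $y_0$ is isolated in $C(f)$, the projection $(\mathcal C,(f,y_0))\to(W,f)$ is a finite map of analytic germs, with central fiber of length $m$. A finite map from a Cohen-Macaulay germ to a smooth germ of the same dimension is flat \cite[Theorem 23.1]{matsumura}. All nearby fibers therefore have length $m$. As $\mathcal C$ is reduced, a generic nearby fiber consists of $m$ distinct points. Step 2 gives $m\leq\nu$, so $Tf\notin Z_k$.

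{\bf Step 4. Conclusion.} Every irreducible component $Z$ of $Z_k$ is invariant under the connected group $\C^*$ and closed, so it contains $0$. Hence $T^{-1}(Z)$ is non-empty. By the dimension inequality for the intersection of $W\times Z$ with the graph of $T$, we obtain
\[
\operatorname{codim}Z\geq\operatorname{codim}T^{-1}(Z)\geq\operatorname{codim}W_\infty\geq N.\qedhere
\]
\end{proof}

We use the proposition in the following form. Here $(F')J_k$ denotes the tuples whose entries lie in the ideal generated by $F_1,\dots,F_k$.

\begin{corollary}\label{cor pullback}
Let $\mathcal U$ be an open semialgebraic subset of a real vector space and $\Psi:\mathcal U\to J_k$ a smooth semialgebraic map. Assume that for each $\zeta\in\mathcal U$, with $F=\Psi(\zeta)$, the space
\[
\mathcal T_\zeta=\im(d\Psi_\zeta)+(F')J_k
\]
has codimension at most $(d+1)(d+2)$ in $J_k$. Then $\Psi^{-1}(Z_k)$ has codimension at least $(d+1)^2$ in $\mathcal U$.
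\end{corollary}

\begin{proof}
Let $B$ be a $(k+1)\times k$ matrix over $\OO/\mm^{\nu+2}$ which is close to $0$. Replacing $F$ by $F+BF'$ preserves the ideal $(F')$. Modulo this ideal, it multiplies $\nabla F$ by an invertible matrix. Thus it does not affect membership in $Z_k$.

Set $\widetilde\Psi(\zeta,B)=\Psi(\zeta)+B\,\Psi(\zeta)'$. Near $(\zeta,0)$, the set $\widetilde\Psi^{-1}(Z_k)$ is the product of $\Psi^{-1}(Z_k)$ with an open set. The differential of $\widetilde\Psi$ at $(\zeta,0)$ has image $\mathcal T_\zeta$, so near this point the fibers of $\widetilde\Psi$ have codimension at least $\dim J_k-(d+1)(d+2)$. By Proposition \ref{prop codim}, $\widetilde\Psi^{-1}(Z_k)$ has codimension at least $N-(d+1)(d+2)=(d+1)^2$ there.
\end{proof}

\section{Upper Bounds: Generic Manifolds}\label{app generic}

All jets of metrics and embeddings in this appendix have order $K=\nu+d+1$.

\subsection{Intrinsic geometry}

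\begin{proof}[Proof of Theorem \ref{thm intrinsic}]
{\bf Step 1. The exceptional jets.} Let $\mathcal U$ be the space of jets at $0\in\R^d$ of Riemannian metrics. The function $\sigma_g(x,p)=\dist_g(x,p)^2=|\exp_p^{-1}x|_g^2$ is smooth near $(0,0)$. By formal solution of the geodesic equation, its Taylor coefficients up to order $K$ are polynomials in the jet of $g$ and in $g(0)^{-1}$.

For $0\leq k\leq d$ and $\Lambda\in\mathcal L_{k+1}$, take $\lambda_0=\delta_0$ and a basis $\lambda_1,\dots,\lambda_k$ of $\Lambda^0$. Define $\Psi_\Lambda:\mathcal U\to J_k$ by $\Psi_\Lambda(g)=F$, where
\[
F_i(x)=\lambda_i\big(\sigma_g(x,\cdot)-\sigma_g(0,\cdot)\big).
\]
Whether $F\in Z_k$ does not depend on the basis. The set
\[
\Sigma=\bigcup_{k=0}^d\ \bigcup_{\Lambda\in\mathcal L_{k+1}}\Psi_\Lambda^{-1}(Z_k)
\]
is semialgebraic. In Step 2 we show that Corollary \ref{cor pullback} applies to every $\Psi_\Lambda$. Together with \eqref{eq dim L}, this gives
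\begin{equation}\label{eq codim Sigma}
\operatorname{codim}\overline\Sigma\geq(d+1)^2-d(d+1)=d+1.
\end{equation}

{\bf Step 2. Varying the metric.} Fix $g$ and $\Lambda$. Let $\fa=\fa_\Lambda\subset\R[[p]]$, let $\mathcal A=\R[[p]]/\fa$, and let $\fn$ be the maximal ideal of $\mathcal A$, which is nilpotent. The functionals $\lambda_i$ identify $J_k$ with $\mathcal A\otimes\R[[x]]/(x)^{\nu+2}$. Under this identification, $F$ is the class of $\sigma_g(x,p)-\sigma_g(0,p)$. This description is independent of coordinates, so we may use normal coordinates of the fixed metric $g$ for both $x$ and $p$.

Let $E\subseteq\R^d$ be the common kernel of the linear parts of the elements of $\fa$. In orthonormal coordinates adapted to $E\oplus E^\perp$, write $p=(u,v)$ and $x=(z,y)$. This choice has two consequences.
\begin{itemize}
\item The coordinates $v$ lie in $\fa+(p)^2$. Hence the monomials $u^\alpha$ with $|\alpha|=i$ span $\fn^i/\fn^{i+1}$.
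\item For $w\in E$, the derivative $\partial_w$ at $p=0$ annihilates $\fa$ and the constants, so it belongs to $\Lambda^0$. Since $\partial_w\sigma_g(x,\cdot)(0)=-2\langle w,x\rangle$, the coordinates $z$ lie in the ideal $(F')$.
\end{itemize}
By the second point, we may compute the codimension of $\mathcal T_g$ after setting $z=0$, that is, in
\[
\overline J=\mathcal A\otimes\R[[y]]/(y)^{\nu+2}.
\]
Let $\mathcal T'\subseteq\overline J$ be the sum of the image of $\mathcal T_g$ and the space of elements of degree at most $1$ in $y$. The latter space has dimension at most $(d+1)^2$, so it suffices to prove that $\mathcal T'=\overline J$.

Let $\gamma:[0,1]\to\R^d$ be the $g$-geodesic from $p$ to $x=(0,y)$. Since $\gamma$ is critical for the energy, the derivative of $\sigma_g(x,p)$ in the direction of a symmetric tensor field $h$ is
\[
\dot\sigma_h=\int_0^1h_{\gamma(s)}\big(\gamma'(s),\gamma'(s)\big)\,ds.
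\]
The derivative of the subtracted term $\sigma_g(0,p)$ does not depend on $y$, so $\dot\sigma_h\in\mathcal T'$. In normal coordinates, $\gamma$ is a straight segment when $p=0$ or $y=0$. Thus $\gamma(s)-(1-s)p-s(0,y)$ and its $s$-derivative have Taylor series in the product ideal $(p)(y)$. It follows that
\[
u(\gamma)\equiv(1-s)u\mod(p)(y),\qquad v(\gamma)\equiv sy\mod(p),\qquad v(\gamma')\equiv y\mod(p).
\]
For $h=u^\alpha v^\beta\,dv_a\,dv_b$ we conclude that
\begin{equation}\label{eq triangular}
\dot\sigma_h\equiv\left(\int_0^1(1-s)^{|\alpha|}s^{|\beta|}\,ds\right)u^\alpha y^\beta y_ay_b\mod\ (p)^{|\alpha|+1}+(p)^{|\alpha|}(y)^{|\beta|+3}.
\end{equation}
The integral is positive.

We now show that $\fn^i\otimes(y)^l\subseteq\mathcal T'$ by descending induction on $i$ and, for fixed $i$, on $l$. The space is zero if $i$ or $l$ is large. Modulo $\fn^{i+1}\otimes\R[[y]]+\fn^i\otimes(y)^{l+1}$, which lies in $\mathcal T'$ by induction, it is spanned by the monomials of degree $i$ in $u$ and degree $l$ in $y$. These belong to $\mathcal T'$ by \eqref{eq triangular} if $l\geq2$, and by definition if $l\leq1$. The case $i=l=0$ gives $\mathcal T'=\overline J$, and \eqref{eq codim Sigma} is proved.

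{\bf Step 3. The set $\mathcal G$.} Cover $M$ by finitely many compact sets $M_a$, each contained in a chart. Let $\mathcal G$ consist of the metrics whose jets at all points of $M_a$, taken in the $a$-th chart and translated to the origin, avoid $\overline\Sigma$ for all $a$. This set is open.

In each chart, multiply the symmetric tensor fields with polynomial coefficients of degree at most $K$ by a cut-off function which equals $1$ near $M_a$. Let $H$ be the span of all the resulting fields. For any metric $g$, the map which sends $(x,h)$ to the jet of $g+h$ at $x$ is a submersion for $x$ near $M_a$ and $h\in H$. By \eqref{eq codim Sigma}, the preimage of $\overline\Sigma$ is a finite union of sub-manifolds of dimension less than $\dim H$. Its projection to $H$ is a null set. This proves the last assertion of the theorem and the density of $\mathcal G$.

{\bf Step 4. The bound.} Suppose that the remaining assertions fail at some $g\in\mathcal G$. Then there are metrics $g_j\to g$, radii $r_j\to0$ and sets $S_j$ of $31(d+1)$ points shattered by $\B^{g_j}_{(0,r_j)}$. Each $S_j$ lies in one of these balls. After passing to a subsequence, $S_j$ therefore converges to a point of some $M_a$, which we take as the origin of the $a$-th chart. So do the centers of all balls which meet $S_j$. On a small fixed neighborhood of $(0,0)$ we have $\sigma_{g_j}\to\sigma_g$ in $C^\infty$, by the smooth dependence of geodesics on the metric.

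Take $k$, $P_j$ and $X_j$ from Lemma \ref{lem counting}. We may assume that $\Lambda_{P_j}\to\Lambda\in\mathcal L_{k+1}$ and $\Lambda_{X_j}\to\Xi\in\mathcal L_{\nu+1}$. Let $\lambda_{j,0}$ be the evaluation at a point of $P_j$, and let $\lambda_{j,1},\dots,\lambda_{j,k}$ be bases of $\Lambda_{P_j}^0$ which converge to a basis of $\Lambda^0$. Pick $x_j\in X_j$ and set
\[
F_{j,i}(x)=\lambda_{j,i}\big(\sigma_{g_j}(x,\cdot)-\sigma_{g_j}(x_j,\cdot)\big),\qquad i=0,\dots,k.
\]
By Lemma \ref{lem limits}(1), these tuples converge smoothly to the tuple $F$ which defines $\Psi_\Lambda(g)$. By Lemma \ref{lem counting}, the functions $F_{j,1},\dots,F_{j,k}$ and the Jacobian minors of order $k+1$ vanish on $X_j$. Parts (2) and (3) of Lemma \ref{lem limits} now give $I(F)+\mm^{\nu+1}\subseteq\fa_\Xi$, and $\fa_\Xi$ has colength $\nu+1$. Thus $\Psi_\Lambda(g)\in Z_k$, contrary to $g\in\mathcal G$.
\end{proof}

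\subsection{Ambient geometry}

Here the limit also records a $k$-plane $V\subseteq\R^D$. The dimension of the Grassmannian grows with $D$, but it is offset exactly by the requirement that $V$ be compatible with the colliding points.

\begin{proof}[Proof of Theorem \ref{thm ambient}]
{\bf Step 1. The exceptional jets.} By translation we normalize jets so that $\phi(0)=0$. Let $\mathcal U$ be the space of such jets of immersions $\R^d\to\R^D$. For $k\leq d$, $\Lambda\in\mathcal L_{k+1}$ and a $k$-dimensional subspace $V\subseteq\R^D$, let
\[
\mathcal U_{\Lambda,V}=\{\phi\in\mathcal U:\ \lambda(\phi)\in V\text{ for all }\lambda\in\Lambda^0\}.
\]
Equivalently, the components of $\phi$ along $V^\perp$ lie in $\fa=\fa_\Lambda$. As $\fa$ has codimension $k$ in $\mm$, the set $\mathcal U_{\Lambda,V}$ is open in a linear subspace of codimension $k(D-k)$. With a basis $a_1,\dots,a_k$ of $V$, define
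\[
\Psi_{\Lambda,V}:\mathcal U_{\Lambda,V}\to J_k,\qquad\phi\mapsto F=\big(|\phi|^2,\langle\phi,a_1\rangle,\dots,\langle\phi,a_k\rangle\big).
\]
Let $\Sigma$ be the union of the sets $\Psi_{\Lambda,V}^{-1}(Z_k)$ over all $k,\Lambda,V$. It is semialgebraic.

{\bf Step 2. Varying the embedding.} We check the hypothesis of Corollary \ref{cor pullback}. A variation $\dot\phi\in\mm\otimes V$ changes $F_0$ by $2\langle\phi,\dot\phi\rangle\in(F')$, and it changes $F_1,\dots,F_k$ by arbitrary elements of $\mm$. A variation $\dot\phi\in\fa\otimes V^\perp$ changes $F_0$ by $2\langle\phi,\dot\phi\rangle$ and leaves $F'$ unchanged. The components of the immersion $\phi$ generate $\mm$, and those along $V$ lie in $(F')$. Hence $\mathcal T_\phi$ contains the image of $\mm\fa\oplus\mm\oplus\dots\oplus\mm$ in $J_k$.

The space $\fa/\mm\fa=\operatorname{Tor}_1^\OO(\OO/\fa,\R)$ is computed by the Koszul complex as a subquotient of $(\OO/\fa)^d$. Thus $\mm\fa$ has colength at most $(d+1)(k+1)$, and $\mathcal T_\phi$ has codimension at most $(d+1)(k+1)+k\leq(d+1)(d+2)$.

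By Corollary \ref{cor pullback}, $\Psi_{\Lambda,V}^{-1}(Z_k)$ has codimension at least $k(D-k)+(d+1)^2$ in $\mathcal U$. The pairs $(\Lambda,V)$ form a family of dimension at most $d(d+1)+k(D-k)$. Therefore $\overline\Sigma$ has codimension at least $d+1$. As in Step 3 of the previous proof, the embeddings whose normalized jets avoid $\overline\Sigma$ on all sets $M_a$ form an open and dense set $\mathcal E$.

{\bf Step 3. The bound.} Suppose that $\phi_j\to\phi\in\mathcal E$, $r_j\to0$, and $\B^{\phi_j}_{(0,r_j)}$ shatters $31(d+1)$ points. For large $j$ the embeddings are uniformly bi-Lipschitz, so we can localize in a chart as before. Apply Lemma \ref{lem counting} to $\sigma_j(x,p)=|\phi_j(x)-\phi_j(p)|^2$.

The gradient $\nabla_x\sigma_j(x,p)$ is an affine function of $\phi_j(p)$. By part (2) of the lemma, the points $\phi_j(p)$, $p\in P_j$, are therefore affinely independent. Their differences span a $k$-plane $V_j$. Along a subsequence, $\Lambda_{P_j}\to\Lambda$, $\Lambda_{X_j}\to\Xi$, and orthonormal bases $(a_{j,i})_i$ of $V_j$ converge to a basis $(a_i)_i$ of a $k$-plane $V$. Since $\lambda(\phi_j)\in V_j$ for $\lambda\in\Lambda_{P_j}^0$, Lemma \ref{lem limits}(1) shows that the normalized jet of $\phi$ lies in $\mathcal U_{\Lambda,V}$.

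Pick $p_j\in P_j$ and $x_j\in X_j$, and set
\[
F_{j,0}=|\phi_j-\phi_j(p_j)|^2,\qquad F_{j,i}=\langle\phi_j-\phi_j(x_j),a_{j,i}\rangle\quad(1\leq i\leq k).
\]
Up to additive constants, $F_{j,1},\dots,F_{j,k}$ are an invertible linear transformation of the differences $\sigma_j(\cdot,p)-\sigma_j(\cdot,p_j)$ with $p\in P_j\setminus\{p_j\}$. By Lemma \ref{lem counting} they vanish on $X_j$, and so do the Jacobian minors of order $k+1$. The limit tuple is $F=\Psi_{\Lambda,V}(\phi)$, and Lemma \ref{lem limits} gives $I(F)+\mm^{\nu+1}\subseteq\fa_\Xi$. Hence $F\in Z_k$, contrary to $\phi\in\mathcal E$.
\end{proof}

\section{Lower Bounds: The Effect of Curvature}\label{app lower}

\subsection{Reduction to quadratic functions}

Fix $x_0\in M$ and identify $T_{x_0}M$ with $\R^d$ by normal coordinates. The classical expansion of the squared distance reads
\begin{equation}\label{eq expansion}
\eps^{-2}\dist_g(\eps x,\eps p)^2=|x-p|^2+\eps^2\kappa(x,p)+O(\eps^3),\qquad\kappa(x,p)=-\tfrac13R(x,p,p,x),
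\end{equation}
locally uniformly in $x,p$. Let $E\subseteq\R^d$ be a subspace of dimension $m\geq1$, and fix affinely independent unit vectors $q_0,\dots,q_m\in E$. For $y\in E^\perp$, let $\alpha_y$ be the affine function on $E$ which agrees with $\kappa(y,\cdot)$ at $q_0,\dots,q_m$. Each unit vector $p\in E$ then defines a quadratic form on $E^\perp$ by
\[
Q_p(y)=\kappa(y,p)-\alpha_y(p).
\]

\begin{lemma}\label{lem reduction}
Let $p_1,\dots,p_n\in E$ be unit vectors, not necessarily distinct, and let $\ell_1,\dots,\ell_n$ be affine functions on $E^\perp$. If the image of $(Q_{p_i}+\ell_i)_{i\leq n}$ meets every open orthant of $\R^n$, then $\vcdim(\B^g_{(0,r)})\geq n+m+1$ for all $r>0$.
\end{lemma}

\begin{proof}
Write $\ell_i(y)=2b_i-2\langle z_i,y\rangle$ with $z_i\in E^\perp$, and put $\tilde p_i=(1+\eps^2b_i)p_i+\eps^2z_i$. The data points are $\eps q_0,\dots,\eps q_m$ and $\eps\tilde p_1,\dots,\eps\tilde p_n$. For $y\in E^\perp$, $u\in E$ and $\tau\in\R$, consider the ball with center $\eps(y+\eps^2u)$ and squared radius $\eps^2(1+|y|^2+\eps^2\tau)$. Put $\alpha(p)=2\langle u,p\rangle+\tau$. By \eqref{eq expansion}, the squared distance to the center minus the squared radius equals
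\[
\eps^4\big(\kappa(y,q_a)-\alpha(q_a)+O(\eps)\big)\ \text{ at }\eps q_a,\qquad\eps^4\big(\kappa(y,p_i)-\alpha(p_i)+\ell_i(y)+O(\eps)\big)\ \text{ at }\eps\tilde p_i.
\]
Given signs for all data points, choose $y$ so that the numbers $Q_{p_i}(y)+\ell_i(y)$ have the required signs. Then choose the affine function $\alpha$ so close to $\alpha_y$ that these signs persist, and so that the values $\alpha_y(q_a)-\alpha(q_a)$ have the required signs as well. There are finitely many sign patterns, so the data points are shattered for all small $\eps$.
\end{proof}

\begin{lemma}\label{lem orthants}
If $1\leq s\leq n/10$, there is a non-empty open set of pairs $(V_+,V_-)$ of subspaces of codimension $s$ in $\R^n$ such that $V_+\cup V_-$ meets every open orthant.
\end{lemma}

\begin{proof}
A subspace $V_+$ of dimension $n-s$ in general position meets exactly $2\sum_{i<n-s}\binom{n-1}i$ open orthants \cite{cover}. The set $\mathcal M\subset\{\pm1\}^n$ of sign patterns which it misses thus satisfies
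\[
|\mathcal M|=2\sum_{i<s}\binom{n-1}i\leq\sum_{i\leq s}\binom ni\leq(10e)^{n/10}<2^{n/2}.
\]
Hence some $\eta\in\{\pm1\}^n$ is not a coordinatewise product of two elements of $\mathcal M$. The subspace $V_-=\eta V_+$ misses the patterns in $\eta\mathcal M$, a set disjoint from $\mathcal M$. Finally, meeting an open orthant is an open condition.
\end{proof}

\subsection{Non-constant and generic curvature}

We will use that a quadratic form which agrees with an affine function on the unit sphere is constant there, since it is even.

\begin{proof}[Proof of Theorem \ref{thm lower}]
{\bf Claim 1.} By Schur's lemma, there is a point $x_0$ at which two planes have different sectional curvatures. Comparing both with a third plane which meets each of them non-trivially, we may assume that they share a unit vector $w$. Take $E=w^\perp$. Then $\kappa(w,\cdot)$ is not constant on the unit sphere of $E$, so $c=Q_p(w)\neq0$ for some $p$. On $E^\perp=\{tw:t\in\R\}$, the functions $ct(t-2)$ and $c(t-1)(t-3)$ differ from $Q_p$ by affine functions and realize all four sign patterns. Lemma \ref{lem reduction} with $n=2$ and $m=d-1$ gives $d+2$ shattered points.

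{\bf Claim 2.} Let $n=d-2$ and $s=\lfloor n/10\rfloor$. We may assume that $s\geq1$. Fix $x_0$, a subspace $E$ of dimension $m=s+1$ and a unit vector $w\in E^\perp$. The space $E'=E^\perp\cap w^\perp$ has dimension $n-s$. Consider the following condition:
\begin{equation}\label{eq rank}
\text{the map sending $y\in E'$ to the trace-free part of $p\mapsto R(w,p,p,y)$ on $E$ has rank at least $s$.}
\end{equation}
Every form in $(y,p)\in E^\perp\times E$ which is quadratic in each variable equals $R(y,p,p,y)$ for some algebraic curvature tensor, namely a sum of Kulkarni-Nomizu products. In orthonormal coordinates with $y^0=\langle y,w\rangle$, the form $\sum_{a=1}^sy^0y^ap^0p^a$ satisfies \eqref{eq rank}. The condition therefore holds on a non-empty Zariski open set of curvature tensors. Any small change of the curvature tensor at $x_0$ can be realized by a small change of the metric which preserves its $1$-jet there. So the metrics which satisfy \eqref{eq rank} for some $E$ and $w$ form an open and dense set. Let $g$ be one of them.

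The common kernel in $E'$ of the differentials $dQ_p(w)$, taken over all unit vectors $p\in E$, consists of those $y$ for which $R(w,p,p,y)$ is affine on the unit sphere of $E$. This is the kernel of the map in \eqref{eq rank}. We can thus choose $p_1,\dots,p_n$ such that, for $Q=(Q_{p_i})_{i\leq n}$, the map $A=dQ(w)|_{E'}$ has rank at least $s$.

Take a generic pair $(V_+,V_-)$ from Lemma \ref{lem orthants}, so that $V_++V_-=\R^n$ and $\im A+V_\pm=\R^n$. Let $V_0=V_+\cap V_-$ and write $2A=A_+-A_-$ with linear maps $A_\pm:E'\to V_\pm$. Since $V_\pm/V_0\cong\R^n/V_\mp$, the map $A_\pm$ is surjective modulo $V_0$. As $\dim E'=\dim V_\pm$, for either sign there is a linear map $A_0:E'\to V_0$ which makes $A_\pm+A_0$ an isomorphism onto $V_\pm$. Both conditions are Zariski open, so a generic $A_0$ works for both signs.

Define a linear map $L:E^\perp\to\R^n$ by $L(w)=0$ and $L|_{E'}=A_++A_0-A$. The map $G=Q-Q(w)+L$ vanishes at $w$ and at $-w$, and
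\[
dG(\pm w)|_{E'}=L|_{E'}\pm A=A_\pm+A_0.
\]
These differentials have images $V_\pm$, so the image of $G$ meets every open orthant. Lemma \ref{lem reduction} gives $n+m+1=d+s$ shattered points.
\end{proof}

\section{Lower Bounds: Exceptional Geometries}\label{app exceptional}

\begin{proof}[Proof of Theorem \ref{thm exceptional}]
Let $C_1$ be a circle around $0$ in the $x_1x_2$-plane. Let $C_2$ be a compact segment of the positive $x_3$-axis or, if $d\geq4$, a circle around $0$ in the $x_3x_4$-plane. We choose them so that all distances between $C_1$ and $C_2$ are less than $1/2$. Take distinct points $p_i\in C_1$ for $i\in\N$ and distinct points $z_I\in C_2$ for the finite sets $I\subset\N$, such that each point is isolated within its family. The distance $r_I=|z_I-p_i|$ does not depend on $i$. If $C_2$ is a circle, it does not depend on $I$ either, and it can be given any value in $(0,1/2)$.

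{\bf Claim 1.} A point $(1-s)p+sz$ with $p\in C_1$, $z\in C_2$ and $s\in[0,1]$ determines $s$, and for $0<s<1$ it also determines $p$ and $z$. By compactness, the midpoint of $[p_i,z_I]$ therefore has positive distance from the union of all other segments $[p_{i'},z_{I'}]$. Choose a smooth function $\chi_{I,i}\geq0$ which is positive at this midpoint and is supported in a small ball disjoint from the other segments. Set
\[
g=\Big(1+\sum_I\sum_{i\notin I}\eta_{I,i}\,\chi_{I,i}\Big)g_0.
\]
If the coefficients $\eta_{I,i}>0$ are small and decay fast enough, then $g$ is smooth and as close to $g_0$ as we wish.

If $i\in I$, the segment $[p_i,z_I]$ has $g$-length $r_I$. If $i\notin I$, its $g$-length exceeds $r_I$. In that case a minimizing $g$-geodesic is either this segment or has $g_0$-length greater than $r_I$. As $g\geq g_0$, we get $\dist_g(z_I,p_i)>r_I$. Thus the closed ball of radius $r_I$ around $z_I$ contains $p_i$ exactly when $i\in I$, and the VC-dimension is infinite. Taking a circle for $C_2$ proves the assertion for a fixed radius.

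To treat all scales at once, place shrinking copies of the configuration in disjoint balls and add the perturbations, again with rapidly decaying coefficients. The argument for one copy is not affected by the others, which vanish on its segments and only increase the metric.

{\bf Claim 2.} Let $n=D-d$, and keep only the points with $i\leq n$ and $I\subseteq\{1,\dots,n\}$. Using disjoint bump functions, choose $f=\eta f_1$ with $f_1(p_i)=e_i$ and $f_1(z_I)=\sum_{i\in I}e_i$. The squared distance between the points of the graph over $z_I$ and $p_i$ is
\[
r_I^2+\eta^2(|I|-1)\quad\text{if }i\in I,\qquad r_I^2+\eta^2(|I|+1)\quad\text{if }i\notin I.
\]
For any $\eta>0$, the balls of squared radius $r_I^2+\eta^2|I|$ centered on the graph over $z_I$ therefore shatter $n$ points. Summing over shrinking disjoint copies with rapidly decaying $\eta$ gives one function $f$ which works for all $r>0$.
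\end{proof}

\end{document}
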